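# The Worst-Case Gap Between Optimistic and Pessimistic Traffic Management with Unrestricted Fixed Tolls

Claude

*Autonomous unpublished manuscript*

When travel costs are not monotone, one toll vector can induce several Wardrop equilibria. The usual, optimistic, bilevel model assumes that travellers settle on the best of them. We determine what can be guaranteed without this assumption when demands are fixed, tolls are flow-independent but otherwise unrestricted, and the objective does not depend on the tolls. For any class of continuous facility cost maps, coupled to the links through arbitrary nonnegative weights, we give an exact formula for the worst ratio of the pessimistic to the optimistic optimal value. The formula involves no network, only a covariance condition on the cost maps. It remains exact for day-to-day behavior with vanishing aggregate regret. For total travel time and smooth maps, we characterize the classes whose ratio is one.

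We evaluate the ratio for total travel time in two classes, with explicit tolls. For polynomial delays of degree $p\ge2$ with linear interactions, all coefficients being nonnegative, it is the classical price of anarchy for degree $p-1$. For power delays shared by streams with different car equivalents, it is a Kantorovich constant. In the latter class, marginal cost tolls have a strictly worse guarantee, and for integer $p\ge3$ it is NP-hard to approximate the pessimistic value within any smaller constant, even when a system optimum is supplied.

## 1. Introduction

A road authority does not route traffic. It changes the costs that travellers perceive, and the travellers then choose for themselves. The theory of congestion pricing promises that this indirect control suffices, because suitable tolls turn the best flow pattern into a user equilibrium (Dafermos 1973, Smith 1979). The promise is convincing when the equilibrium is unique. Models with junction interactions or several vehicle types, however, are generally not monotone and can have many equilibria (Netter 1972, Heydecker 1983, Toint and Wynter 1996).

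Patriksson and Rockafellar (2002) showed that monotonicity is not needed in order to optimize over equilibria. Their Stackelberg model contains a free additive toll vector, which a Minty parameterization eliminates. They point out that the reformulation rests on the optimistic convention, and that the computed value may be missed once the tolls are charged. This leaves open how much of that value the manager can secure, and by which tolls.

Some loss can be unavoidable. Send one unit of flow over two parallel links with costs

$$t_1(f)=f_1^2+\alpha f_2,\qquad t_2(f)=f_2^2+\alpha f_1,\qquad 1<\alpha<3/2. \tag{1}$$

An even split is optimal, with total travel time $(1+2\alpha)/4$. Whatever the tolls, placing all flow on a link with the smallest toll is a strict equilibrium with total travel time $1$. The ratio tends to $4/3$ as $\alpha\downarrow1$.

We determine the worst possible ratio for every class of costs. We assume fixed demands, unrestricted flow-independent tolls, and an objective that depends on the flows alone. Section 4 eliminates the tolls from the problem of guarding against all behavior with vanishing aggregate regret. In effect, the manager selects the *mean* flow, and the travellers select any fluctuation around it for which costs and flows have nonpositive covariance. Section 5 contains the main result: the bound that follows is exact, already for ordinary Wardrop equilibria on parallel links. Exactness is over the networks of §3.2, in which links may load facilities with arbitrary nonnegative weights. Section 6 derives closed forms, explicit tolls, and a matching hardness result.

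## 2. Wardrop Equilibrium and Coarse Equilibrium

Consider a network with link set $\mathcal A$ and fixed origin-destination (OD) demands. Let $F\subset\Re_+^{|\mathcal A|}$ be the nonempty polytope of link flows obtained by assigning the demands to simple routes. Vehicle classes are represented by copies of the network, so tolls may differ between classes. Linear side constraints may be included in $F$.

Let $t:F\to\Re^{|\mathcal A|}$ be a continuous travel cost map and $\beta\in\Re^{|\mathcal A|}$ a toll vector. The set of Wardrop equilibria,

$$S(\beta):=\{f\in F\mid (t(f)+\beta)^{\mathrm T}(f-y)\le0\ \text{ for all } y\in F\},$$

is nonempty and compact. On parallel links with unit demand, $e_i$ denotes the flow that uses link $i$ only. It is a *strict* equilibrium if link $i$ is then strictly cheaper than every other link, tolls included.

Traffic with nonmonotone costs need not come to rest, so we also use a wider notion. All random vectors in this paper take finitely many values. For a random flow $X$ in $F$ and $y\in F$, let

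$$\Delta_\beta(X,y):=\mathbb E\big[(t(X)+\beta)^{\mathrm T}(X-y)\big].$$

This is the travellers' total regret for not having used $y$ throughout. We call $X$ a *coarse equilibrium*, and write $X\in S^c(\beta)$, if $\Delta_\beta(X,y)\le0$ for all $y\in F$. The deterministic members of $S^c(\beta)$ are the Wardrop equilibria.

For a map $T$ and a random vector $X$ in its domain, define

$$\operatorname{Cov}_T(X):=\mathbb E\big[T(X)^{\mathrm T}(X-\mathbb EX)\big]=\tfrac12\,\mathbb E\big[(T(X)-T(X'))^{\mathrm T}(X-X')\big], \tag{2}$$

where $X'$ is an independent copy of $X$. Thus $T$ is monotone if and only if $\operatorname{Cov}_T$ is never negative. We shall repeatedly use the identity

$$\Delta_\beta(X,\mathbb EX)=\operatorname{Cov}_t(X)\qquad\text{for every }\beta. \tag{3}$$

## 3. Optimistic and Pessimistic Stackelberg Models

### 3.1. The Mathematical Model

The manager minimizes a continuous function $\varphi:F\to\Re$. The main example is the total travel time $C(f):=t(f)^{\mathrm T}f$. Three conventions about the travellers' response give three optimal values:

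$$v_{\rm opt}:=\inf_\beta\min_{f\in S(\beta)}\varphi(f),\qquad v_{\rm pes}:=\inf_\beta\max_{f\in S(\beta)}\varphi(f),\qquad v_{\rm c}:=\inf_\beta\max_{X\in S^c(\beta)}\mathbb E\varphi(X).$$

Clearly $v_{\rm opt}\le v_{\rm pes}\le v_{\rm c}$. Because $y\in S(-t(y))$ for every $y\in F$, we have $v_{\rm opt}=\min_F\varphi$.

The *moment vector* of $X$ is $\mathbb E\big(X,\,t(X),\,t(X)^{\mathrm T}X,\,\varphi(X)\big)$. The moment vectors form the convex hull of a compact set, and hence a compact convex set. Both $\mathbb E\varphi(X)$ and $\Delta_\beta(X,y)$ are affine in the moment vector. In particular, the maximum in the definition of $v_{\rm c}$ is attained.

This compactness also gives $v_{\rm c}$ its meaning. Suppose that daily flows $f^1,f^2,\dots$ have vanishing aggregate regret, that is,

$$\limsup_{n\to\infty}\ \max_{y\in F}\ \frac1n\sum_{s=1}^n(t(f^s)+\beta)^{\mathrm T}(f^s-y)\le0$$

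(cf. Blum et al. 2010). Every limit point of their empirical moment vectors is then the moment vector of a coarse equilibrium. Conversely, every coarse equilibrium is the limiting frequency distribution of such a sequence. Hence $v_{\rm c}$ is the best guarantee on the long-run average of $\varphi$ over all such behavior.

### 3.2. Networks Built from Facilities

A *facility type* is a pair $(T,\psi)$ of continuous maps $T:\Re^m_+\to\Re^m_+$ and $\psi:\Re^m_+\to\Re_+$, for some $m\ge1$. It describes a road section or junction with $m$ traffic streams. At the load $x$, the streams suffer the delays $T(x)$, and the facility contributes $\psi(x)$ to the objective.

Let $\mathcal T$ be a nonempty class of types. A network is *built from* $\mathcal T$ if

$$t(f)=\sum_j c_jM_j^{\mathrm T}T_j(M_jf),\qquad \varphi(f)=\sum_jc_j\psi_j(M_jf), \tag{4}$$

where the sums are finite, $(T_j,\psi_j)\in\mathcal T$, $c_j>0$, and the matrices $M_j$ are entrywise nonnegative. Column $a$ of $M_j$ records the use that one unit of flow on link $a$ makes of the streams of facility $j$. Incidence matrices are the most familiar case.

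When only $T$ is specified, we take $\psi(x):=T(x)^{\mathrm T}x$ and speak of a *travel time class*. In that case $\varphi=C$.

### 3.3. Instances

The following three classes are travel time classes.

**Example 1 (Convex Links with Interactions).** Let $\mathcal L$ be a nonempty family of continuous convex functions $\ell:\Re_+\to\Re_+$ with $\ell(0)=0$ and $\ell\not\equiv0$. The class $\mathcal I(\mathcal L)$ consists of these functions together with all continuously differentiable maps $T:\Re^m_+\to\Re^m_+$ whose components are concave. It covers the asymmetric costs

$$t_a(f)=\ell_a(f_a)+(Af)_a+b_a, \tag{5}$$

where $A$ and $b$ are entrywise nonnegative but otherwise arbitrary.

**Example 2 (Shared Delays).** For $k>1$ and $p>1$, the class $\mathcal S(k,p)$ consists of the maps

$$T(x)=b+(w^{\mathrm T}x)^p\,u,\qquad b\ge0,\quad u,w>0,\quad \max_i\frac{w_i}{u_i}\le k\min_i\frac{w_i}{u_i}.$$

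This is the Bureau of Public Roads formula for streams that share one capacity. The number $w_i$ is the car equivalent of stream $i$, and $u_i$ is its sensitivity to congestion. The streams may be cars and trucks, human-driven and automated vehicles, or through and turning movements.

**Example 3 (Priority Junction).** For $p>1$, the map $T(x_1,x_2)=((x_1+x_2)^p,\,0)$ describes a minor stream that yields to an undelayed major stream.

## 4. A Reformulation That Eliminates the Tolls

In the optimistic model, free tolls allow the manager to choose the flow. The next result shows what remains of this power against coarse equilibria. For $y\in F$, let

$$R(y):=\max\big\{\mathbb E\varphi(X)\ \big|\ X \text{ a random flow in }F,\ \ \mathbb EX=y,\ \ \operatorname{Cov}_t(X)\le0\big\}. \tag{6}$$

The choice $X\equiv y$ is feasible, and the maximum is attained by (3) and compactness. If $t$ is strictly monotone, then $R=\varphi$.

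**Theorem 4 (Elimination of the Tolls).** *Let $t$ and $\varphi$ be continuous on $F$. Then $v_{\rm c}=\inf_{y\in F}R(y)$. Moreover, for each $y\in F$ and $\varepsilon>0$ there is a toll vector under which every coarse equilibrium satisfies $\mathbb E\varphi(X)<R(y)+\varepsilon$.*

*Proof.* We begin with the second statement. Let

$$D:=\big\{(\mathbb EX-y,\ \Delta_0(X,y))\ \big|\ \mathbb E\varphi(X)\ge R(y)+\varepsilon\big\}.$$

If $D$ is empty, then any toll vector will do. Otherwise $D$ is compact and convex, and by (3) and (6) it is disjoint from the closed convex cone $\{0\}\times(-\infty,0]$. Strong separation yields a vector $q$ and numbers $\lambda\ge0$ and $\delta>0$ such that $q^{\mathrm T}z+\lambda s\ge\delta$ for all $(z,s)\in D$.

As $D$ is bounded, we may increase $\lambda$ slightly, making it positive, and retain $q^{\mathrm T}z+\lambda s>0$ on $D$. Put $\beta:=q/\lambda$. Every $X$ with $\mathbb E\varphi(X)\ge R(y)+\varepsilon$ then has $\Delta_\beta(X,y)>0$, so it is not a coarse equilibrium. This proves the second statement, and with it $v_{\rm c}\le\inf_FR$.

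For the reverse inequality, fix $\beta$ and $\varepsilon>0$, and let $v$ be the maximum of $\mathbb E\varphi$ over $S^c(\beta)$. Let $Q$ be the compact convex set of moment vectors with $\mathbb E\varphi(X)\ge v+\varepsilon$. If $Q$ is empty, then $R<v+\varepsilon$ everywhere.

Otherwise, $\max_{y\in F}\Delta_\beta(X,y)$ is continuous and positive on $Q$, so its minimum over $Q$ is positive. The function $\Delta_\beta$ is affine in the moment vector and affine in $y$. By the minimax theorem, there is a single $y\in F$ with $\Delta_\beta(X,y)>0$ throughout $Q$. By (3), no $X$ that is feasible in (6) for this $y$ has its moment vector in $Q$. Hence $R(y)<v+\varepsilon$. As $\beta$ and $\varepsilon$ were arbitrary, $\inf_FR\le v_{\rm c}$. □

The Minty parameterization produces tolls that make a given flow an equilibrium. The tolls above serve to exclude bad outcomes, and $y$ itself need not be an equilibrium under them.

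## 5. The Worst-Case Gap

### 5.1. The Gap Theorem

A *test* for $\mathcal T$ is a finite list of types $(T_j,\psi_j)\in\mathcal T$, weights $c_j>0$, and nonnegative random loads $X_j$, such that

$$\sum_jc_j\operatorname{Cov}_{T_j}(X_j)\le0. \tag{7}$$

Let $\Gamma(\mathcal T)$ be the least $\gamma\ge1$ for which

$$\sum_jc_j\,\mathbb E\psi_j(X_j)\ \le\ \gamma\sum_jc_j\,\psi_j(\mathbb EX_j)\qquad\text{for every test}, \tag{8}$$

and let $\Gamma(\mathcal T):=\infty$ if there is no such $\gamma$. The definition mentions neither networks nor tolls. Our main result is that this constant is exactly the worst ratio $v_{\rm pes}/v_{\rm opt}$, and also the worst ratio $v_{\rm c}/v_{\rm opt}$.

**Theorem 5 (The Exact Gap).** *Let $\mathcal T$ be any class of facility types, and let $\Gamma:=\Gamma(\mathcal T)$.*

(a) *Suppose that $\Gamma<\infty$. In every network built from $\mathcal T$, and for every $y\in F$ and $\varepsilon>0$, there are tolls under which all coarse equilibria satisfy $\mathbb E\varphi(X)<\Gamma\varphi(y)+\varepsilon$. In particular, $v_{\rm pes}\le v_{\rm c}\le\Gamma v_{\rm opt}$.*

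(b) *For every $\gamma$ with $1\le\gamma<\Gamma$, there is a network of parallel links with one OD pair, built from $\mathcal T$, in which every toll vector admits a Wardrop equilibrium of one and the same value, greater than $\gamma v_{\rm opt}$. If $\mathcal T$ contains a nonmonotone map, then these equilibria can be taken to be strict.*

*Proof.* (a) Let $X$ be feasible in (6). By (4),

$$\sum_jc_j\operatorname{Cov}_{T_j}(M_jX)=\operatorname{Cov}_t(X)\le0.$$

The loads $M_jX$ therefore form a test, and (8) gives $\mathbb E\varphi(X)\le\Gamma\varphi(y)$. Thus $R(y)\le\Gamma\varphi(y)$, and Theorem 4 applies.

(b) Choose a test for which the inequality in (8) fails. If $\mathcal T$ contains a nonmonotone map, then by (2) that map has a load of negative covariance. We append this load with a weight so small that the inequality in (8) still fails. The inequality (7) is then strict.

Take $N\ge2$ parallel links and unit demand. For each $j$, let $X_j^1,\dots,X_j^N$ be independent copies of $X_j$. For each possible value $(x^1,\dots,x^N)$ of this $N$-tuple, install one facility of type $(T_j,\psi_j)$. Its matrix has the columns $x^1,\dots,x^N$, and its weight is $c_j$ times the probability of that value. The resulting network is deterministic and of the form (4), with

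$$t_i(f)=\sum_jc_j\,\mathbb E\Big[(X_j^i)^{\mathrm T}\,T_j\Big(\sum_{l=1}^Nf_lX_j^l\Big)\Big],\qquad \varphi(f)=\sum_jc_j\,\mathbb E\,\psi_j\Big(\sum_{l=1}^Nf_lX_j^l\Big). \tag{9}$$

For $l\ne i$, independence gives

$$t_i(e_i)-t_l(e_i)=\sum_jc_j\,\mathbb E\big[(X_j^i-X_j^l)^{\mathrm T}T_j(X_j^i)\big]=\sum_jc_j\operatorname{Cov}_{T_j}(X_j)\le0 .$$

Given any $\beta$, choose $i$ with $\beta_i$ minimal. Then $e_i$ is an equilibrium, and it is strict if (7) is strict. Its value is $\varphi(e_i)=\sum_jc_j\mathbb E\psi_j(X_j)$, which depends on neither $i$ nor $N$.

Let $\bar f:=(1/N,\dots,1/N)$. Each $\psi_j$ is continuous on the compact convex hull of the values of $X_j$. By the law of large numbers, $\varphi(\bar f)\to\sum_jc_j\psi_j(\mathbb EX_j)$ as $N\to\infty$. For large $N$ we conclude that $\varphi(e_i)>\gamma\varphi(\bar f)\ge\gamma v_{\rm opt}$. □

As a first application, consider Example 3. Let $X:=(1,Z)$, where $Z=1/\theta$ with probability $\theta$ and $Z=0$ otherwise. Then $\operatorname{Cov}_T(X)=0$, $\psi(\mathbb EX)=2^p$, and $\mathbb E\psi(X)\ge\theta^{1-p}$. Letting $\theta\downarrow0$ gives $\Gamma=\infty$. Over the networks built from this junction, no fixed multiple of the optimistic value can be guaranteed.

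### 5.2. Classes Without a Gap

By Theorem 5, $v_{\rm pes}=v_{\rm opt}$ holds in all networks built from $\mathcal T$ precisely when $\Gamma(\mathcal T)=1$. For smooth travel time classes, this reduces to a pointwise condition.

**Theorem 6 (When Optimism Costs Nothing).** *Let $\mathcal T$ be a travel time class of continuously differentiable maps. Then $\Gamma(\mathcal T)=1$ if and only if at least one of the following holds:*

(i) *Every $T\in\mathcal T$ is monotone on its orthant.*

(ii) *There is a single $\lambda\ge0$ such that, for every $T\in\mathcal T$ and all $x,y\ge0$,*

$$\psi(x)-\psi(y)-\nabla\psi(y)^{\mathrm T}(x-y)\ \le\ \lambda\,(T(x)-T(y))^{\mathrm T}(x-y). \tag{10}$$

*Proof.* For a map $T$ and a load $X$, write $V:=\operatorname{Cov}_T(X)$ and $J:=\mathbb E\psi(X)-\psi(\mathbb EX)$.

Assume (i). In a test, every load then has $V=0$. For such a load, put $y:=\mathbb EX$ and $\bar T:=\mathbb ET(X)$. For all $z\ge0$, monotonicity gives

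$$0\le\mathbb E\big[(T(X)-T(z))^{\mathrm T}(X-z)\big]=V+(\bar T-T(z))^{\mathrm T}(y-z).$$

Take $z=(1\pm\eta)y$, divide by $\eta$, and let $\eta\downarrow0$. This yields $\bar T^{\mathrm T}y=T(y)^{\mathrm T}y$. Hence $\mathbb E\psi(X)=V+\bar T^{\mathrm T}y=\psi(y)$, and $\Gamma=1$.

Assume (ii). Taking expectations in (10), with $x=X$ and $y=\mathbb EX$, gives $J\le\lambda V$. Summing over a test gives $\Gamma=1$.

Conversely, suppose that $\Gamma=1$ and that (i) fails. Then there are pairs $(T,X)$ with $V<0$. Each of them is a test by itself, so it has $J\le0$. Let $\lambda\in[0,\infty)$ be the infimum of $J/V$ over these pairs. We claim that $J\le\lambda V$ for every pair.

For $V<0$, the claim follows from the definition of $\lambda$. For $V=0$, it holds because the pair is a test. For $V>0$, take any second pair with $V'<0$, and give the two pairs the weights $1/V$ and $1/|V'|$. This is a test, so $J/V\le J'/V'$. Taking the infimum gives $J/V\le\lambda$.

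Now fix $x\ge0$ and $y>0$. For small $\eta>0$, let $X=x$ with probability $\eta$, and $X=y-\frac{\eta}{1-\eta}(x-y)$ otherwise. Then $\mathbb EX=y$. As $\eta\downarrow0$, the quotients $J/\eta$ and $\lambda V/\eta$ tend to the left and right sides of (10), respectively. Continuity extends (10) to all $y\ge0$. □

The left side of (10) equals

$$(T(x)-T(y))^{\mathrm T}(x-y)+y^{\mathrm T}\big[T(x)-T(y)-\nabla T(y)(x-y)\big].$$

Maps with concave components therefore satisfy (10) with $\lambda=1$, however far from monotone they are. An affine nonmonotone map forces $\lambda\le1$, whereas the link delay $x^p$ forces $\lambda\ge p$ (take $x=0$). For $p>1$, each of these two kinds of cost has no gap by itself, but their combination has one. The next section measures it.

## 6. Explicit Tolls and Their Optimality

Throughout this section, the objective is the total travel time $C$.

### 6.1. The Case of Convex Links with Interactions

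For the family $\mathcal L$ of Example 1, let

$$\xi:=\sup\Big\{\frac yx-\frac{\ell(y)}{\ell(x)}\ \Big|\ \ell\in\mathcal L,\ 0<y<x,\ \ell(x)>0\Big\}\in[0,1].$$

For a facility with target load $y$, define $\tau(y):=\ell(y)$ if its map is some $\ell\in\mathcal L$, and $\tau(y):=\nabla T(y)^{\mathrm T}y$ if its map $T$ has concave components.

**Theorem 7 (Convex Links with Interactions).** *We have $\Gamma(\mathcal I(\mathcal L))=1/(1-\xi)$. If $\xi<1$, then in any network built from $\mathcal I(\mathcal L)$ and for any $y\in F$, the tolls $\beta:=\sum_jc_jM_j^{\mathrm T}\tau_j(M_jy)$ ensure that every coarse equilibrium satisfies $\mathbb EC(X)\le C(y)/(1-\xi)$.*

*Proof.* We first show that every facility satisfies

$$\psi(x)-(T(x)+\tau(y))^{\mathrm T}(x-y)\le\psi(y)+\xi\psi(x),\qquad x,y\ge0. \tag{11}$$

If $T$ has concave components, the left side is $y^{\mathrm T}[T(x)-\nabla T(y)(x-y)]\le\psi(y)$.

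If $T=\ell$, the left side is $\psi(y)+y\ell(x)-x\ell(y)$. When $0<y<x$ and $\ell(x)>0$, we have $y\ell(x)-x\ell(y)\le\xi x\ell(x)$ by the definition of $\xi$. In all other cases $y\ell(x)-x\ell(y)\le0$; for $y\ge x$ this follows from convexity and $\ell(0)=0$. Thus (11) holds.

Summing (11) over the facilities gives

$$(1-\xi)C(f)\le C(y)+(t(f)+\beta)^{\mathrm T}(f-y),\qquad f\in F.$$

Taking expectations proves the guarantee. By Theorem 5(b), it follows that $\Gamma\le1/(1-\xi)$.

For the reverse bound, fix $\ell$ and $0<y<x$ with $\ell(x)>0$, and put $s:=y/x$. Give $\ell$ the weight $1$ and a load that equals $x$ with probability $s$ and $0$ otherwise. Its covariance is $s(1-s)x\ell(x)$.

Give the linear map $T(z_1,z_2)=(z_2,z_1)$ a load that equals $(x,0)$ or $(0,x)$ with equal probabilities. This load has covariance $-x^2/2$, while $\mathbb E\psi(X)=0$ and $\psi(\mathbb EX)=x^2/2$. With the weight $2s(1-s)\ell(x)/x$ on this second facility, we have a test. Hence

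$$\Gamma\ge\frac{sx\ell(x)}{sx\ell(y)+s(1-s)x\ell(x)}=\Big(1-\frac yx+\frac{\ell(y)}{\ell(x)}\Big)^{-1}.$$

Taking the supremum completes the proof. □

The lower bound uses only a linear interaction, so the constant is unchanged if the concave maps are restricted to affine ones. For the costs (5), the tolls are

$$\beta_a=\ell_a(y_a)+(A^{\mathrm T}y)_a .$$

They charge the congestion delay $\ell_a(y_a)$ where marginal cost pricing would charge $y_a\ell_a'(y_a)$.

If $\mathcal L$ consists of the polynomials of degree at most $p$ with nonnegative coefficients and no constant term, where $p\ge2$, then

$$\xi=\max_{0\le s\le1}(s-s^p)=(p-1)\,p^{-p/(p-1)}.$$

The gap is therefore the untolled price of anarchy for separable polynomials of degree $p-1$ (Roughgarden 2003). It equals $4/3$ for $p=2$, as in (1), and about $1.896$ for $p=4$.

### 6.2. The Case of Shared Delays

The generalized Kantorovich constant (cf. Fan 1966) is

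$$K(k,p):=\max_{0\le\theta\le1}\frac{1-\theta+\theta k^p}{(1-\theta+\theta k)^p}=\frac{k^p-k}{(p-1)(k-1)}\left(\frac{(p-1)(k^p-1)}{p\,(k^p-k)}\right)^{p}. \tag{12}$$

If a random variable $r$ takes its values in an interval $[r_0,kr_0]$ with $r_0>0$, then

$$\mathbb E\,r^p\le K(k,p)\,(\mathbb E\,r)^p. \tag{13}$$

Indeed, moving its mass to the endpoints while preserving the mean cannot decrease $\mathbb E\,r^p$.

A network built from $\mathcal S(k,p)$ has costs of the form

$$t(f)=b+\sum_j(w_j^{\mathrm T}f)^p\,u_j .$$

Here $b\ge0$, and the vectors $u_j,w_j\in\Re_+^{|\mathcal A|}$ have a common support. On that support, the ratios $r_{ja}:=w_{ja}/u_{ja}$ lie within a factor $k$ of each other. We put $r_{ja}:=0$ elsewhere, and define

$$U_j(f):=u_j^{\mathrm T}f,\qquad W_j(f):=w_j^{\mathrm T}f,\qquad V_j(f):=\sum_au_{ja}r_{ja}^pf_a .$$

Then $C(f)=b^{\mathrm T}f+\sum_jU_j(f)W_j(f)^p$. We also put $G(f):=b^{\mathrm T}f+\sum_jU_j(f)^pV_j(f)$.

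**Theorem 8 (Shared Delays).** *For $k>1$ and $p>1$, we have $\Gamma(\mathcal S(k,p))=K(k,p)$. In any network built from $\mathcal S(k,p)$ and for any $y\in F$, the tolls*

$$\beta_a:=\frac1p\sum_jU_j(y)^p\,u_{ja}r_{ja}^p-\Big(1-\frac1p\Big)b_a \tag{14}$$

*ensure that every coarse equilibrium satisfies $\mathbb EC(X)\le G(y)\le K(k,p)\,C(y)$.*

*If $y$ is a stationary point of $C$ on $F$, then the same holds for the nonnegative tolls*

$$\beta^*_a:=\sum_{j:\,W_j(y)>0}u_{ja}W_j(y)^p\left[p\,\hat r_{ja}+\frac{\hat r_{ja}^{\,p}-1-p(\hat r_{ja}-1)}{p}\right],\qquad \hat r_{ja}:=r_{ja}\frac{U_j(y)}{W_j(y)}. \tag{15}$$

*Proof.* Fix $j$ and $f\in F$. Write $U,W,V$ for the values of $U_j,W_j,V_j$ at $f$, and $\bar U,\bar W,\bar V$ for their values at $y$. Hölder's inequality gives $W^p\le U^{p-1}V$, and Young's inequality gives $U^{p-1}(p\bar U-(p-1)U)\le\bar U^p$. Therefore

$$W^p\big(p\bar U-(p-1)U\big)\le\bar U^pV,$$

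which is trivially true when the bracket is negative. Equivalently,

$$UW^p-pW^p(U-\bar U)-\bar U^p(V-\bar V)\le\bar U^p\bar V .$$

Sum over $j$ and add the identity $b^{\mathrm T}f-b^{\mathrm T}(f-y)=b^{\mathrm T}y$. By (14), the result is

$$C(f)-p\,(t(f)+\beta)^{\mathrm T}(f-y)\le G(y),\qquad f\in F. \tag{16}$$

Taking expectations gives $\mathbb EC(X)\le G(y)$ on $S^c(\beta)$.

If $\bar U>0$, apply (13) to the variable that equals $r_{ja}$ with probability $u_{ja}y_a/\bar U$. This gives $\bar U^p\bar V\le K(k,p)\,\bar U\bar W^p$, which also holds when $\bar U=0$. Hence $G(y)\le K(k,p)C(y)$, and Theorem 5(b) yields $\Gamma\le K(k,p)$.

If $y$ is stationary, then $\nabla C(y)^{\mathrm T}(f-y)\ge0$ on $F$. Thus (16) remains true when $(1-1/p)\nabla C(y)$ is added to $\beta$. Since

$$\frac{\partial C}{\partial f_a}(y)=b_a+\sum_{j:\,W_j(y)>0}u_{ja}W_j(y)^p\,(1+p\,\hat r_{ja}),$$

the resulting vector is (15). It is nonnegative because $r^p\ge1+p(r-1)$ for $r\ge0$.

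For the lower bound, take $T(x)=(x_1+kx_2)^p\,(1,1)^{\mathrm T}$. Let $X=(0,1)$ with probability $\theta$ and $X=(1,0)$ otherwise. The components of $T$ are equal and those of $X$ sum to one, so $\operatorname{Cov}_T(X)=0$. The ratio $\mathbb E\psi(X)/\psi(\mathbb EX)$ is the quotient maximized in (12). □

The first term in the bracket of (15) gives the marginal cost toll. The second is a surcharge on every stream whose ratio $r_{ja}$ differs from the facility's average, whether it lies above or below that average.

The function $C$ need not be convex. A slightly larger constant is available without minimizing it.

**Corollary 9 (Tolls from One Convex Program).** *In a network built from $\mathcal S(k,p)$, let $\pi:=p/(p+1)$, and let $y$ minimize the convex function*

$$\Psi(f):=b^{\mathrm T}f+\sum_j\Big(\sum_au_{ja}r_{ja}^{\pi}f_a\Big)^{p+1}$$

*over $F$. Under the tolls (14), every coarse equilibrium satisfies $\mathbb EC(X)\le K(k^\pi,p+1)\,v_{\rm opt}$.*

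*Proof.* Fix $f$ and $j$ with $U:=U_j(f)>0$, and let $r=r_{ja}$ with probability $u_{ja}f_a/U$. The $j$th terms of $\Psi$, $C$, and $G$ equal $U^{p+1}$ times $(\mathbb E\,r^\pi)^{p+1}$, $(\mathbb E\,r)^p$, and $\mathbb E\,r^p$, respectively. Jensen's inequality gives $\Psi\le C$. Applying (13) to $r^\pi$, with exponent $p+1$, gives $G\le K(k^\pi,p+1)\Psi$. As $\Psi(y)\le\min_FC$, Theorem 8 completes the proof. □

For $k=2$ and $p=4$, the constants of Theorem 8 and Corollary 9 are about $1.946$ and $2.031$.

We record the network behind the lower bound for later use. Given $\gamma<K(k,p)$, choose a rational $\theta$ for which the quotient in (12) exceeds $\gamma$. Let $Z_1,\dots,Z_N$ be independent, each equal to $k$ with probability $\theta$ and to $1$ otherwise. In the network (9), all $N$ links then have the same cost

$$\sigma(f):=\mathbb E\Big[\Big(\sum_if_iZ_i\Big)^p\Big]\ge1,$$

and $C=\sigma$ on $F$. The function $\sigma$ is convex and symmetric, so it is minimal at the uniform flow $\bar f$. We fix $N$ so large that $\sigma(e_i)>\gamma\sigma(\bar f)$, and call this the *base network* for $\gamma$.

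**Proposition 10 (Marginal Cost Tolls and Stability).** *Let $k>1$ and $p>1$.*

(a) *There is a two-link network built from $\mathcal S(k,p)$ in which the marginal cost tolls of the unique system optimum admit an equilibrium with*

$$\frac{C(f)}{v_{\rm opt}}=\frac{k^p+k^{1-p}}{k+1}>K(k,p).$$

(b) *For each $\gamma<K(k,p)$, there is a network of parallel links built from $\mathcal S(k,p)$ in which, under any tolls, every equilibrium with $C(f)\le\gamma v_{\rm opt}$ is unstable in the following sense. It uses at least two links, and moving any positive amount of flow between two used links makes the receiving link strictly cheaper than the link left.*

*Proof.* (a) With unit demand, give both links the cost

$$\frac{1}{k+1}(f_1+kf_2)^p+\frac{k}{k+1}(f_1+f_2/k)^p .$$

By Jensen's inequality this is at least $1$, with equality only at $e_1$. The marginal cost tolls $\nabla t(e_1)^{\mathrm T}e_1$ equal $p$ on both links. Hence $e_2$ is an equilibrium, and it has the stated value.

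That value is $\mathbb E\,r^p$ for the variable $r$ of mean one on $\{1/k,k\}$. The constant $K(k,p)$ is $\mathbb E\,r^p$ for a variable of mean one with two values $r_0<1<kr_0$, both of which lie strictly between $1/k$ and $k$. Strict convexity gives the strict inequality.

(b) Let $\mathbf 1$ be the vector of ones, and choose $L>1$ with $(L+1)/(L-1)\le k$. For each $i$, add to the base network for $\gamma$ the cost term $\eta(w^{\mathrm T}f)^pu$ with $w=L\mathbf 1+e_i$ and $u=L\mathbf 1-e_i$. For small $\eta>0$, every $e_i$ still has $C(e_i)>\gamma v_{\rm opt}$.

The cost of link $i$ is now a term common to all links plus $-\eta(L+f_i)^p$, which is strictly decreasing in $f_i$. Used links have equal tolled costs at an equilibrium, and the assertion follows. □

For $k=2$ and $p=4$, the ratio in (a) is $5.375$. By (b), the constant $K(k,p)$ cannot be improved even for a manager who may choose among the stable equilibria.

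### 6.3. Computational Hardness

In a particular network, better tolls than (14) may exist. We show that no efficient method improves the approximation factor, unless P = NP.

**Theorem 11 (Approximation Threshold).** *Fix a rational $k>1$, an integer $p\ge3$, and $\varepsilon>0$ with $1+\varepsilon<K(k,p)-\varepsilon$. For networks built from $\mathcal S(k,p)$ and given together with a system optimal flow, it is NP-hard to distinguish*

$$v_{\rm pes}\le(1+\varepsilon)\,v_{\rm opt}\qquad\text{from}\qquad v_{\rm pes}\ge(K(k,p)-\varepsilon)\,v_{\rm opt}.$$

*Unless P = NP, no polynomial algorithm given such an input always finds tolls whose worst equilibrium is within a constant factor smaller than $K(k,p)$ of $v_{\rm pes}$.*

*Proof.* We reduce from positive 2-in-4 satisfiability. There are $n$ Boolean variables and $m\ge1$ clauses, each listing four variables, and exactly two entries of every clause must equal one. The clause relation contains neither constant tuple, is not affine, and is not closed under conjunction, disjunction, or majority. The problem is therefore NP-complete by the dichotomy theorem of Schaefer (1978).

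*Construction.* Write $K:=K(k,p)$. Choose $\gamma<K$ and a rational $\delta\in(0,\varepsilon]$ with $\gamma/(1+\delta)\ge K-\varepsilon$. Take the base network for $\gamma$, whose size is a constant. For each variable $\nu$, add an OD pair with unit demand and two parallel links, carrying $z_\nu$ and $\bar z_\nu=1-z_\nu$. Write $x=(f,z,\bar z)$ for the whole flow, so that $\mathbf 1^{\mathrm T}x=n+1$.

Define vectors $d_0,d_1,\dots,d_m$ by the linear forms

$$d_0^{\mathrm T}x=\tfrac12\sum_if_i,\qquad d_q^{\mathrm T}x=\tfrac12\sum_{\nu\text{ in clause }q}(z_\nu-\bar z_\nu).$$

On $F$, the first form equals $\frac12$. We denote the others by $s_q(z)$. They lie in $[-2,2]$. For binary $z$, $s_q(z)$ is an integer, and it vanishes exactly when clause $q$ is satisfied.

Choose an integer $L\ge3$ with $(L+2)(L+1)\le k(L-2)(L-1)$, and put

$$B:=L(n+1),\qquad \eta:=\frac{\delta}{4mN(B+1)(B+3)^p}.$$

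Form a list of $4m$ pairs $(\kappa,d)$: the two pairs $(+1,\pm d_0)$, then $2(m-1)$ copies of $(+1,0)$, and the two pairs $(-1,\pm d_q)$ for each clause $q$. For each base link $i$ and each pair in the list, add the cost term

$$\eta\,(w^{\mathrm T}x)^p\,u,\qquad w=L\mathbf 1+e_i+d,\quad u=L\mathbf 1+\kappa e_i .$$

The entries of $w$ lie in $[L-2,L+2]$ and those of $u$ in $[L-1,L+1]$, so these terms belong to $\mathcal S(k,p)$. The construction has polynomial size. The added terms contribute between $0$ and $\delta$ to $C$. Since $\sigma(\bar f)\ge1$,

$$\sigma(\bar f)\le v_{\rm opt}\le(1+\delta)\,\sigma(\bar f). \tag{17}$$

*The system optimum.* Let $h(\zeta,s):=(B+\zeta+s)^p+(B+\zeta-s)^p$ for $0\le\zeta\le1$ and $|s|\le2$. As $p\ge3$, both $h$ and $\partial h/\partial\zeta$ are even in $s$ and strictly increasing in $|s|$. The total travel time is

$$\sigma(f)+\eta\sum_i\Big[(B+f_i)\big(h(f_i,\tfrac12)+(m-1)h(f_i,0)\big)+(B-f_i)\sum_qh(f_i,s_q(z))\Big].$$

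For every $f$, this is minimized by $z=(\frac12,\dots,\frac12)$, where all $s_q$ vanish. The bracket then equals

$$B\big[h(f_i,\tfrac12)+(2m-1)h(f_i,0)\big]+f_i\big[h(f_i,\tfrac12)-h(f_i,0)\big],$$

a polynomial in $f_i$ with nonnegative coefficients. The remaining function of $f$ is convex and symmetric. Splitting every demand evenly is therefore system optimal, and we supply this flow with the instance.

*The equilibria.* The two links of each variable always have equal untolled costs. The cost of base link $i$ is a term common to all base links plus $\eta\,g(f_i,z)$, where

$$g(\zeta,z):=h(\zeta,\tfrac12)+(m-1)h(\zeta,0)-\sum_qh(\zeta,s_q(z)).$$

Let $z$ be binary. If it satisfies all clauses, then $g(\cdot,z)=h(\cdot,\frac12)-h(\cdot,0)$ is strictly increasing. Otherwise some $|s_q(z)|\ge1$, and

$$\frac{\partial g}{\partial\zeta}(\zeta,z)\le\frac{\partial h}{\partial\zeta}(\zeta,\tfrac12)-\frac{\partial h}{\partial\zeta}(\zeta,1)<0 .$$

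Suppose that $z^*$ satisfies all clauses. Put a unit toll on the variable links that $z^*$ does not use, and no other tolls. Every equilibrium has $z=z^*$. It also has $f=\bar f$, because $f_i>f_l$ would make the used link $i$ more expensive than link $l$. By (17),

$$v_{\rm pes}\le(1+\delta)\sigma(\bar f)\le(1+\varepsilon)v_{\rm opt}.$$

Now take any toll vector $\beta$. Let the binary vector $z(\beta)$ select a link of least toll for each variable, and let $i$ be a base link of least toll. If $z(\beta)$ violates a clause, then $g(1,z(\beta))<g(0,z(\beta))$, so $f=e_i$ together with $z(\beta)$ is an equilibrium. By (17), its total travel time is at least

$$\sigma(e_i)>\gamma\sigma(\bar f)\ge(K-\varepsilon)v_{\rm opt}.$$

For an unsatisfiable instance this applies to every $\beta$, which proves the first assertion.

It also shows that any $\beta$ whose worst equilibrium costs less than $(K-\varepsilon)v_{\rm opt}$ yields a satisfying assignment $z(\beta)$. Given an algorithm with factor $\gamma'<K$, choose $\varepsilon$ so small that $\gamma'(1+\varepsilon)<K-\varepsilon$. The algorithm would then find such an assignment whenever one exists. □

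### 6.4. Comparison with Previous Work

Dafermos (1973) and Smith (1979) show that marginal cost tolls make a system optimum an equilibrium. The closest results we know that cover *all* equilibria without monotonicity concern mixed human-driven and automated traffic. Mehr and Horowitz (2019) obtain optimality of all equilibria for two classes whose ratio of car equivalents is the same on every link. Lazar and Pedarsani (2021) obtain it for any number of classes with affine delays. Their variational inequality argument is the affine case of (11), and that case is theirs. Both papers identify situations without a gap. Theorems 5 and 6 give the size of the gap for every class, and the boundary between the two situations. The pessimistic toll model itself is not new: Ban et al. (2009) study it for second-best tolls under the name of risk-averse pricing.

Theorem 5 parallels the result of Roughgarden (2003) that, without tolls and for separable costs, the price of anarchy is determined by the cost class and attained on parallel links. Untolled bounds for nonseparable or multiclass costs are given by Perakis (2007), Correa et al. (2008), and Lazar et al. (2018). The inequalities (11) and (16) belong to the same tradition. The extension of such inequalities to no-regret behavior follows the smoothness method of Roughgarden (2015), and their duality with an aggregate regret condition appears in Nadav and Roughgarden (2010). Symmetric instances with a resource for each pattern of use are also familiar; see Paccagnan and Gairing (2024) for tolls in atomic games.

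The new elements here are that optimizing over the tolls turns the regret condition into the mean and covariance conditions of (6), and that the same covariance condition lets a single network withstand every toll vector.

## 7. Extensions and Further Research

### 7.1. Design and Signal Parameters

The model of Patriksson and Rockafellar (2002) also contains controls $\rho\in P$, such as capacities and green times. Suppose that for each $\rho$ the network is built from a class $\mathcal T$ with $\Gamma(\mathcal T)<\infty$, and that the objective includes a nonnegative investment cost that depends on $\rho$ only. Theorem 5(a) applies to each $\rho$ separately, so the same constant bounds the gap of the joint problem.

Neither $\rho$ nor $y$ has to be optimal. Any iterate of an optimistic descent method can therefore be converted into a policy with a guarantee for all equilibria, by keeping $\rho$ and replacing the tolls.

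### 7.2. Side Constraints

If linear side constraints are admitted in the equilibrium problem, then the bound of Theorem 5 is sharp even when each stream is a separate link with unit weight. Start from the network (9). Give every stream of every facility its own OD pair, with a sufficiently large demand, one link entering the stream, and a bypass of zero cost. Require the flows on the entering links to equal $(M_jf)_j$ for some $f$ in the unit simplex.

The new feasible set is an affine image of the simplex. The objective and the equilibrium inequality pull back to those of (9), and every toll vector pulls back to a toll vector on the $N$ links. The lower bound follows.

### 7.3. Further Research

Our upper bounds hold in every narrower model, but their sharpness may be lost there. For shared delays, the lower bound lets the car equivalent of a traveller depend on the movement made at a facility. We have not determined the constant when it depends on the vehicle class and the road alone. For the costs (5), the lower bound uses prescribed routes that share links. If every path of a graph is admissible, each nonlinear delay belongs to one link, and there are no side constraints, then we have established sharpness for polynomials only when $p=2$, through (1).

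It also remains to find the corresponding constants when only some links can be tolled, and when the objective depends on the toll revenue.
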